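# A cube-root penalty threshold for the inexact alternating direction method on polyhedral variational inequalities strongly monotone only on the feasible set

Claude

*Autonomous unpublished manuscript*

**Abstract**—The inexact alternating direction method (ADM) of Sun and Liu solves a variational inequality on $S=\{x\in\mathcal X: Ax=b\}$ with a mapping $f$ that is monotone on the whole space. We ask how large its penalty parameter $\beta$ must be when $f$ is $L$-Lipschitz everywhere but $\mu$-strongly monotone only on $S$. Let $\kappa=L/\mu$, let $\mathcal X$ be a polyhedron, and let $\sigma$ be the least nonzero singular value of $A$ on the faces of $\mathcal X$. Restoring monotonicity by the penalty requires $\beta\sigma^2$ of order $L\kappa$ in the worst case. We prove that, for proximal parameters $r\ge\beta\sigma^2$, order $L\kappa^{1/3}$ already gives global convergence of the exact and closed-form versions, with an eventually linear rate. For arbitrary errors of relative size $v\le1/2$ the order is $L(\kappa^{1/3}+v^2\kappa)$. Both orders are sharp in the worst case when $\kappa\ge8$ and $L\le r\le\kappa L$. For one non-polyhedral cone in $R^3$, order $L\kappa$ is necessary.

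**Keywords**—variational inequality problems, alternating direction method, penalty threshold, global convergence

## I. INTRODUCTION

Let $f:R^n\to R^n$ be continuous. We consider the problem VI$(f,S)$ of finding $x^*\in S$ with
$$\langle f(x^*),x-x^*\rangle\ge0\quad\forall x\in S,\tag{1}$$
where
$$S=\{x\in\mathcal X: Ax=b\},\tag{2}$$
$A\in R^{m\times n}$, and $\mathcal X$ is closed and convex. With a multiplier $y$ for the equation, one looks for $u^*=(x^*,y^*)$ such that
$$A^\top y^*-f(x^*)\in\mathcal N_{\mathcal X}(x^*),\qquad Ax^*=b,\tag{3}$$
where $\mathcal N_{\mathcal X}$ is the normal cone. We write $\mathcal U^*$ for the solution set of (3).

Given $\beta,r>0$ and $v\in(0,1)$, the inexact ADM of Sun and Liu [1] finds $\tilde x^k\in\mathcal X$ and an error $\xi^k$ with
$$\langle f(\tilde x^k)-A^\top[y^k-\beta(A\tilde x^k-b)]+r(\tilde x^k-x^k)+\xi^k,\;x-\tilde x^k\rangle\ge0\quad\forall x\in\mathcal X,\tag{4}$$
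$$\|\xi^k\|\le vr\|x^k-\tilde x^k\|.\tag{5}$$
It then sets
$$y^{k+1}=y^k-\beta(A\tilde x^k-b),\qquad x^{k+1}=\tilde x^k+\xi^k/r.\tag{6}$$

The *exact version*, $\xi^k=0$, is the proximal method of multipliers [2]. The correction in (6) is of the extragradient type in [3], [4]. The *closed-form version* of [1] takes
$$\xi^k=f(x^k)-f(\tilde x^k)+\beta A^\top A(x^k-\tilde x^k),\tag{7}$$
which turns (4) into
$$\tilde x^k=P_{\mathcal X}\{x^k-r^{-1}[f(x^k)-A^\top(y^k-\beta(Ax^k-b))]\}.\tag{8}$$
For this version we always impose the condition from [1] that guarantees (5):
$$r\ge(L+\beta\|A\|^2)/v,\tag{9}$$
where $L$ is a Lipschitz constant of $f$.

Problem (1) involves only the values of $f$ on $S$, and [1] introduces $f$ as a mapping on $S$. The iterates leave $S$, however, and the convergence theorem of [1] assumes monotonicity on $R^n$. Suppose instead that $f$ is $\mu$-strongly monotone on $S$ alone, and put $\kappa=L/\mu$. A large penalty should compensate, but by (9) it shortens the step $1/r$. So we ask: *how large a penalty does the method need, and how does the answer depend on the errors $\xi^k$?*

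The standard approach lets the penalty restore monotonicity, at least relative to the solution. It goes back to the Finsler–Debreu lemma [5], and underlies elicitable monotonicity [6] and the restricted monotonicity used for games in [7]–[9]. It needs a penalty of order $L\kappa$. For example, with $f(x)=(\mu x_1-Lx_2,-Lx_1)$ and $A=(0,1)$, the mapping $f+\beta A^\top A$ is monotone only if $\beta\ge L\kappa$.

Evens, Latafat and Patrinos [10] go beyond elicitation under a semimonotonicity hypothesis, for a method that uses resolvents and projections onto the constraint subspace. Zhao, Zhu and Zhang [11] assume a primal-dual coherence condition.

We show that a much smaller penalty is enough. Let $\mathcal X$ be a polyhedron, let $\sigma$ be the singular value defined in Section II, and let $r\ge\beta\sigma^2$. Up to factors that depend only on an upper bound for $v$ below one, the following values of $\beta\sigma^2$ give global convergence.

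| Errors | Sufficient order of $\beta\sigma^2$ |
|---|---|
| exact or closed-form | $L\kappa^{1/3}$ |
| arbitrary, subject to (5) | $L(\kappa^{1/3}+v^2\kappa)$ |

For $\kappa\ge8$ and $L\le r\le\kappa L$, both orders are necessary already for $\mathcal X=R^4$. Thus the error (7) may use the whole tolerance in (5) without raising the order of the threshold, although other errors of the same size do raise it.

For fixed $A$, $\mathcal X$ and $v$, the closed-form version then needs asymptotically $O(\kappa^{4/3})$ iterations per digit, against order $\kappa^2$ with the standard penalty. The closest earlier result we know is the $O(\kappa^{4/3})$ bound of Mukherjee and Chakraborty [12] for a decentralized extragradient method (see [13, Table 1]). To our knowledge, that analysis has no constraint set $\mathcal X$ and no matching lower bound. The set $\mathcal X$ is the main difficulty here, because the multiplier can jump when the active face changes. Our lower bounds concern the iteration (4)–(6) only; schemes with inner loops can depend more mildly on $\kappa$ [14].

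Section II collects the assumptions and some polyhedral estimates. Section III proves convergence. Section IV gives the examples that show sharpness, and Section V concludes.

## II. PRELIMINARIES

The norm $\|\cdot\|$ is Euclidean, and $P_K$ is the projection onto a closed convex set $K$. For $u=(x,y)$ put $\|u\|_G^2=r\|x\|^2+\|y\|^2/\beta$, and let $\operatorname{dist}_G$ be the corresponding distance. Faces are nonempty, and a polyhedron is a face of itself.

**Assumption**

(A1) $\mathcal X$ is a polyhedron, and $\emptyset\ne S\ne\mathcal X$.

(A2) $f$ is $L$-Lipschitz on $R^n$.

(A3) $\langle f(x)-f(x'),x-x'\rangle\ge\mu\|x-x'\|^2$ for all $x,x'\in S$, where $0<\mu\le L$.

Under these assumptions, (1) has a unique solution $x^*$. By polyhedrality, $\mathcal U^*=\{x^*\}\times Y^*$ for a nonempty polyhedron $Y^*$.

Let $\sigma$ be the least nonzero singular value of the restrictions of $A$ to $\operatorname{span}(E-E)$, as $E$ runs over the faces of $\mathcal X$. Then $0<\sigma\le\|A\|$, and $\sigma$ does not depend on $b$ or $f$. For $\mathcal X=R^n$ it is the least nonzero singular value of $A$. For the test problem of [1], with $\mathcal X=R^5_+$ and $A=(1,\dots,1)$, it equals $1$.

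The next lemma is a version of the bounds of Hoffman [15] and of Mangasarian and Shiau [16]. Such bounds are used for nonconvex augmented Lagrangians in [17]. We include a proof because we need the same constant in all three parts.

**Lemma 2.1.**

(a) Let $E$ be a face of $\mathcal X$, $x\in E$ and $b'\in AE$. Some $z\in E$ satisfies $Az=b'$ and $\|x-z\|\le\|Ax-b'\|/\sigma$.

(b) Let $x\in\mathcal X$ and $\nu\in\mathcal N_{\mathcal X}(x)$. Some maximizer $z$ of $\langle\nu,\cdot\rangle$ over $S$ satisfies $\|x-z\|\le\|Ax-b\|/\sigma$.

(c) If $A^\top y-q\in\mathcal N_{\mathcal X}(x^*)$, then $\operatorname{dist}(y,Y^*)\le\|q-f(x^*)\|/\sigma$.

**Proof.** (a) Let $z$ be the projection of $x$ onto $\{z'\in E:Az'=b'\}$. Write $x-z=A^\top w+\eta$ with $\eta\in\mathcal N_E(z)$ and $\|w\|$ minimal. The vector $\eta$ lies in the relative interior of a face of $\mathcal N_E(z)$. That face is the normal cone of $E$ along some face $E'$, so it spans $H^\perp$, where $H=\operatorname{span}(E'-E')$.

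If $P_HA^\top w'=0$, then $(w+tw',\eta-tA^\top w')$ is another representation for small $|t|$. By minimality, $w\perp\ker(P_HA^\top)$. Hence
$$\sigma\|w\|\le\|P_HA^\top w\|=\|P_H(x-z)\|\le\|x-z\|.$$
Since $\langle\eta,x-z\rangle\le0$, we also have $\|x-z\|^2\le\langle w,Ax-b'\rangle$. This proves (a).

(b) For $t\in[0,1]$ put $b_t=(1-t)Ax+tb$. The linear program
$$\max\{\langle\nu,z\rangle:z\in\mathcal X,\ Az=b_t\}$$
is feasible and bounded, and $x$ solves it at $t=0$. Call a face *good* if it is the set of maximizers over $\mathcal X$ of $\langle\nu-A^\top w,\cdot\rangle$ for some $w$. If $E$ is good and $b_t\in AE$, the solution set of the program is $\{z\in E:Az=b_t\}$.

By linear programming duality, the finitely many closed intervals $\{t\in[0,1]:b_t\in AE\}$, with $E$ good, cover $[0,1]$. So there is a partition $0=t_0<\dots<t_J=1$ with each $[t_i,t_{i+1}]$ inside one of these intervals. Start from $x$ and apply (a) on each piece. This leads to a solution at $t=1$, and the total displacement is at most $\|Ax-b\|/\sigma$.

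(c) Put $\bar y=P_{Y^*}y$, $\bar\nu=A^\top\bar y-f(x^*)$ and $\nu=A^\top y-q$. Let $E$ be the face of $\mathcal X$ on which $\langle\bar\nu,\cdot\rangle$ is maximal. The polyhedral chain rule gives $\mathcal N_{Y^*}(\bar y)=A\operatorname{cone}(E-x^*)$. Hence $b+t(y-\bar y)\in AE$ for some $t>0$.

By (a), there is $z\in E$ with $A(z-x^*)=t(y-\bar y)$ and $\|z-x^*\|\le t\|y-\bar y\|/\sigma$. Since $\langle\nu,z-x^*\rangle\le0=\langle\bar\nu,z-x^*\rangle$,
$$t\|y-\bar y\|^2=\langle\nu-\bar\nu+q-f(x^*),z-x^*\rangle\le\|q-f(x^*)\|\,t\|y-\bar y\|/\sigma.\qquad\blacksquare$$

**Lemma 2.2.** For $x,x'\in\mathcal X$,
$$\langle f(x)-f(x'),x-x'\rangle\ge\mu\|x-x'\|^2-\frac{4L}{\sigma}\big(\|Ax-b\|+\|Ax'-b\|\big)\|x-x'\|.$$

**Proof.** The mapping $h=f-\mu I$ is $2L$-Lipschitz and monotone on $S$. With $z=P_Sx$ and $z'=P_Sx'$,
$$\begin{aligned}\langle h(x)-h(x'),x-x'\rangle={}&\langle h(z)-h(z'),z-z'\rangle\\&+\langle h(z)-h(z'),(x-z)-(x'-z')\rangle\\&+\langle h(x)-h(z)-h(x')+h(z'),x-x'\rangle.\end{aligned}$$
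The first term is nonnegative. Since $\|z-z'\|\le\|x-x'\|$, each of the others is at least $-2L(\|x-z\|+\|x'-z'\|)\|x-x'\|$. Now apply Lemma 2.1(a) with $E=\mathcal X$. $\blacksquare$

## III. ALGORITHM AND GLOBAL CONVERGENCE

The threshold depends on how far the errors are from a fixed linear function of the step. We call the errors *$\varepsilon$-linear* if there is a matrix $Q$, independent of $k$, such that $\|Q\|\le v$ and
$$\|\xi^k/r-Q(x^k-\tilde x^k)\|\le\varepsilon\|x^k-\tilde x^k\|\quad\text{for all }k.\tag{10}$$
We study the method of [1] without its stopping test.

**The Inexact ADM**

Step 0. Fix $\beta,r>0$, $v\in(0,1)$ and any $u^0=(x^0,y^0)\in R^n\times R^m$. Put $k=0$.

Step 1. Compute a pair $(\tilde x^k,\xi^k)$ that satisfies (4) and (5).

Step 2. Form $u^{k+1}$ from (6), increase $k$ by one, and return to Step 1.

**Remark 3.1.** The exact version satisfies (10) with $Q=0$ and $\varepsilon=0$. Every run satisfies it with $Q=0$ and $\varepsilon=v$. The closed-form version satisfies it with $Q=\beta A^\top A/r$ and $\varepsilon=L/r$, and for this version (9) implies $r\ge\beta\sigma^2$.

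**Remark 3.2.** Replace $f$, $\xi^k$, $(A,b)$ and $y$ by $f/r$, $\xi^k/r$, $\sqrt{\beta/r}\,(A,b)$ and $y/\sqrt{\beta r}$. This gives the same method with $r=\beta=1$. The quantities $L$, $\mu$, $\sigma^2$ and $\|u\|_G^2$ become $L/r$, $\mu/r$, $\beta\sigma^2/r$ and $\|u\|^2_G/r$. The numbers $\kappa$, $v$, $\varepsilon$ and
$$\lambda:=L/(\beta\sigma^2)$$
do not change.

In Lemmas 3.1–3.3 we assume $r\ge\beta\sigma^2$ and use this normalization. Thus
$$r=\beta=1,\qquad\sigma\le1,\qquad\mu\le L=\lambda\sigma^2\le\lambda.$$
Put $p^k=x^k-\tilde x^k$ and $c^k=A\tilde x^k-b$. One step then reads
$$\begin{gathered}\nu^k:=A^\top y^{k+1}-f(\tilde x^k)+p^k-\xi^k\in\mathcal N_{\mathcal X}(\tilde x^k),\\ y^{k+1}=y^k-c^k,\qquad x^{k+1}=\tilde x^k+\xi^k.\end{gathered}\tag{11}$$

Let $z^k\in S$ be the point given by Lemma 2.1(b) for $(\tilde x^k,\nu^k)$, and define
$$\Phi_k=\langle\nu^k,\tilde x^k-z^k\rangle=\max_{x\in\mathcal X}\langle\nu^k,x\rangle-\max_{z\in S}\langle\nu^k,z\rangle\ge0.$$
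This difference of support functions will control the changes of active face. Finally, put $a_k=\|\tilde x^k-x^*\|$ and $D_k=\operatorname{dist}(u^k,\mathcal U^*)^2$.

**Lemma 3.1.** Consider any two steps $u\mapsto u^+$ of the form (11). Let $\delta$ denote the difference of corresponding quantities, with $f$ evaluated at $\tilde x$. Then
$$\|\delta u^+\|^2=\|\delta u\|^2-\|\delta p\|^2+\|\delta\xi\|^2-\|\delta c\|^2-2\langle\delta\nu+\delta f,\delta\tilde x\rangle.\tag{12}$$

**Proof.** From $x=\tilde x+p$, $x^+=\tilde x+\xi$ and $y=y^++c$ we get
$$\|\delta x^+\|^2-\|\delta x\|^2=2\langle\delta\xi-\delta p,\delta\tilde x\rangle+\|\delta\xi\|^2-\|\delta p\|^2,$$
$$\|\delta y^+\|^2-\|\delta y\|^2=-2\langle\delta y^+,\delta c\rangle-\|\delta c\|^2.$$
Add these, and use $\delta\xi-\delta p=A^\top\delta y^+-\delta f-\delta\nu$ and $A\delta\tilde x=\delta c$. $\blacksquare$

**Lemma 3.2.** For every $u^*\in\mathcal U^*$,
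$$\begin{aligned}\|u^{k+1}-u^*\|^2+(1-v^2)\|p^k\|^2+\|c^k\|^2+2\Phi_k+\mu a_k^2\\ \le\|u^k-u^*\|^2+16\kappa\lambda\|c^k\|^2.\end{aligned}\tag{13}$$
If $\lambda\le(1-v^2)/8$, then also
$$\|u^{k+1}-u^*\|^2+\tfrac{1-v^2}{2}\|p^k\|^2+\|c^k\|^2+2\Phi_k\le(1+4L)\|u^k-u^*\|^2.\tag{14}$$
Both inequalities remain true with $D_{k+1}$ and $D_k$ in place of the squared distances to $u^*$.

**Proof.** The point $u^*$ gives a stationary step with $p=\xi=0$, $c=0$ and $\nu^*=A^\top y^*-f(x^*)$. Compare it with step $k$ in (12). Since $x^*\in S$ and $\nu^*\in\mathcal N_{\mathcal X}(x^*)$,
$$\Phi_k\le\langle\nu^k,\tilde x^k-x^*\rangle\le\langle\nu^k-\nu^*,\tilde x^k-x^*\rangle.$$
By Lemma 2.2,
$$-2\langle f(\tilde x^k)-f(x^*),\tilde x^k-x^*\rangle\le-2\mu a_k^2+\frac{8L}{\sigma}a_k\|c^k\|\le-\mu a_k^2+16\kappa\lambda\|c^k\|^2.$$
Together with (5), this gives (13). For (14), bound the same term by $2La_k^2\le4L\|u^k-u^*\|^2+4L\|p^k\|^2$ and use $L\le\lambda$. For the last assertion, take $u^*$ nearest to $u^k$. $\blacksquare$

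**Remark 3.3.** If $16\kappa\lambda<1$, then (13) makes the iterates Fejér monotone, and convergence follows as in [1]. This is the standard threshold of order $L\kappa$. With $\Phi_k$ dropped, the argument needs only a multiplier and the bound $\operatorname{dist}(x,S)\le\|Ax-b\|/\sigma$ on $\mathcal X$.

Below that threshold, the last term of (13) has to be controlled over many steps. The next lemma does this by comparing the run with its own shifts, a device related to the multipliers of Zames and Falb [18].

**Lemma 3.3.** There are $\lambda_0\in(0,(1-v^2)/8]$ and $C_1$, depending only on $v$, with the following property. Let the errors be $\varepsilon$-linear, and let $\lambda\le\lambda_0$, $1\le\rho\le1+\mu$ and $N\ge0$. Put
$$V=\sum_{k=0}^N\rho^k\|c^k\|^2,\qquad W=\sum_{k=0}^N\rho^k\|p^k\|^2,\qquad\Psi=\sum_{k=0}^N\rho^k\Phi_k.$$
Then
$$V\le C_1\big[D_0+(\lambda^2+\varepsilon^2+\lambda/\kappa)W+\mu\Psi\big].\tag{15}$$

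**Proof.** The symbol $\lesssim$ hides factors that depend only on $v$. Put $T=\lceil1/\sigma\rceil$. Then
$$1\le\sigma T\le2,\qquad LT\le LT/\sigma\le2\lambda,\qquad\mu T^2\le4\lambda/\kappa,\qquad\rho^T\le1+2\mu T\le2.$$
In particular, shifting an index by at most $T$ changes its weight by a factor of at most $2$.

*The first $T$ steps.* Apply (14) with $u^*$ nearest to $u^0$. Since $4LT\le1$, we have $\|u^k-u^*\|^2\le3D_0$ for $k\le T$. Using this and summing (14) gives
$$\max_{j\le T}\|u^j-u^0\|^2+\sum_{k<T}\rho^k(\|c^k\|^2+\Phi_k)\lesssim D_0.\tag{16}$$
This proves (15) for $N<T$. From now on let $N\ge T$.

*Comparison with shifts.* For $1\le j\le T$ and $k\ge j$, write $\delta_jt^k=t^k-t^{k-j}$ for any sequence $t$. We have
$$\tilde x^k-\tilde x^{k-1}=\xi^{k-1}-p^k,\qquad\|u^k-u^{k-1}\|\le2\|p^{k-1}\|+\|c^{k-1}\|.$$
The Cauchy–Schwarz inequality therefore gives
$$\sum_{k=j}^N\rho^k\|\delta_j\tilde x^k\|^2\lesssim T^2W,\qquad\sum_{k=j}^N\rho^k\|\delta_ju^k\|^2\lesssim T^2(V+W).\tag{17}$$
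By (10), $\|\delta_j\xi^k\|\le v\|\delta_jp^k\|+\varepsilon(\|p^k\|+\|p^{k-j}\|)$. Convexity of the square yields
$$\|\delta_j\xi^k\|^2\le v\|\delta_jp^k\|^2+\frac{\varepsilon^2}{1-v}(\|p^k\|+\|p^{k-j}\|)^2.\tag{18}$$

Apply (12) to steps $k$ and $k-j$, and use (18) and Lemma 2.2:
$$\begin{aligned}(1-v)&\|\delta_jp^k\|^2+\|\delta_jc^k\|^2+2\langle\delta_j\nu^k,\delta_j\tilde x^k\rangle\\ \le{}&\|\delta_ju^k\|^2-\|\delta_ju^{k+1}\|^2+\frac{\varepsilon^2}{1-v}(\|p^k\|+\|p^{k-j}\|)^2\\&+\frac{8L}{\sigma}(\|c^k\|+\|c^{k-j}\|)\|\delta_j\tilde x^k\|.\end{aligned}$$
All three terms on the left are nonnegative, because $\mathcal N_{\mathcal X}$ is monotone. Multiply by $\rho^k$ and sum over $j\le k\le N$. The differences on the right contribute at most
$$\rho^j\|u^j-u^0\|^2+\mu\sum_{k=j}^N\rho^k\|\delta_ju^k\|^2\lesssim D_0+\frac\lambda\kappa(V+W).$$
By (17), the last term contributes $\lesssim(LT/\sigma)\sqrt{VW}$. Hence, for every $j\le T$,
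$$\sum_{k=j}^N\rho^k\Big(\|\delta_jp^k\|^2+\|\delta_jc^k\|^2+\langle\delta_j\nu^k,\delta_j\tilde x^k\rangle\Big)\lesssim\Gamma,\tag{19}$$
where
$$\Gamma:=D_0+\frac\lambda\kappa(V+W)+\varepsilon^2W+\lambda\sqrt{VW}.$$

*From differences of residuals to residuals.* Let $T\le k\le N$ and $i=k-T$. Since $z^i\in S$, we have $\Phi_k\le\langle\nu^k,\tilde x^k-z^i\rangle$. Since $\nu^i\in\mathcal N_{\mathcal X}(\tilde x^i)$, we have $\Phi_i\ge\langle\nu^i,\tilde x^k-z^i\rangle$. Subtracting gives
$$\Phi_k-\Phi_i\le\langle\delta_T\nu^k,\delta_T\tilde x^k\rangle+\langle\delta_T\nu^k,\tilde x^i-z^i\rangle.$$

By (11), $\delta_T\nu^k$ differs from $-A^\top\sum_{j=1}^Tc^{i+j}$ by a vector of norm at most
$$q_k:=L\|\delta_T\tilde x^k\|+\|\delta_Tp^k\|+\|\delta_T\xi^k\|.$$
Moreover, $A(\tilde x^i-z^i)=c^i$ and $\|\tilde x^i-z^i\|\le\|c^i\|/\sigma\le T\|c^i\|$. Therefore
$$\sum_{j=1}^T\langle c^{i+j},c^i\rangle\le\Phi_i-\Phi_k+\langle\delta_T\nu^k,\delta_T\tilde x^k\rangle+Tq_k\|c^i\|.$$
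Multiply by $2/T$, and use
$$2\langle c^{i+j},c^i\rangle\ge\|c^i\|^2-\|\delta_jc^{i+j}\|^2,\qquad2q_k\|c^i\|\le\tfrac12\|c^i\|^2+2q_k^2.$$
We obtain
$$\tfrac12\|c^i\|^2\le\frac1T\sum_{j=1}^T\|\delta_jc^{i+j}\|^2+\frac2T\langle\delta_T\nu^k,\delta_T\tilde x^k\rangle+2q_k^2+\frac2T(\Phi_i-\Phi_k).\tag{20}$$

Multiply (20) by $\rho^k$ and sum over $T\le k\le N$. By (19), the first two terms on the right contribute $\lesssim\Gamma$. By (17)–(19), the third contributes $\lesssim\lambda^2W+\Gamma$. For the fourth, (16) gives
$$\sum_{k=T}^N\rho^k(\Phi_{k-T}-\Phi_k)\le(\rho^T-1)\Psi+\sum_{k<T}\rho^k\Phi_k\lesssim\mu T\Psi+D_0.$$
Since $\|c^k\|^2\le2\|c^{k-T}\|^2+2\|\delta_Tc^k\|^2$, another use of (16) and (19) yields
$$V\lesssim D_0+(\lambda^2+\varepsilon^2+\lambda/\kappa)W+\mu\Psi+\frac\lambda\kappa V+\lambda\sqrt{VW}.$$
If $\lambda_0$ is small, the term $(\lambda/\kappa)V$ can be absorbed on the left. The last term is handled by $\lambda\sqrt{VW}\le tV+\lambda^2W/(4t)$, with $t$ small and depending only on $v$. This proves (15). $\blacksquare$

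We state the main theorem in the original variables.

**Theorem 3.1.** For each $v\in(0,1)$ there is a constant $C=C(v)$ with the following property. Assume (A1)–(A3), let the errors satisfy (5) and be $\varepsilon$-linear, and let
$$r\ge\beta\sigma^2\ge CL(\kappa^{1/3}+\varepsilon^2\kappa).\tag{21}$$
Then, from every starting point, $u^k$ converges to some $u^\infty\in\mathcal U^*$, and
$$\sum_{k\ge0}\|\tilde x^k-x^*\|^2\le\frac{1+\kappa}{\mu}\operatorname{dist}_G(u^0,\mathcal U^*)^2.\tag{22}$$
Moreover, there is an index $k_0$, which is $0$ if $\mathcal X=R^n$, such that for $k\ge k_0$
$$\operatorname{dist}_G(u^k,\mathcal U^*)^2\le(1+\kappa)\Big(1+\frac{\mu}{4r}\Big)^{k_0-k}\operatorname{dist}_G(u^{k_0},\mathcal U^*)^2,\tag{23}$$
and $\|u^k-u^\infty\|^2=O\big((1+\mu/(4r))^{-k}\big)$.

**Proof.** Normalize as in Remark 3.2 and take $C\ge1/\lambda_0$. By (21), each of $\lambda$, $\kappa\lambda^3$ and $\kappa\lambda\varepsilon^2$ is at most $1/C$. Also $\kappa\lambda\mu=\lambda L\le\lambda^2$. For $C$ large enough, Lemma 3.3 therefore gives
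$$\begin{aligned}16\kappa\lambda V&\le16C_1\big[\kappa\lambda D_0+(\kappa\lambda^3+\kappa\lambda\varepsilon^2+\lambda^2)W+\lambda^2\Psi\big]\\&\le\kappa D_0+\tfrac{1-v^2}2W+\Psi\end{aligned}\tag{24}$$
for all $N$ and all $\rho\in[1,1+\mu]$.

Sum (13), in its form with $D_k$, and use (24) with $\rho=1$. This gives $\mu\sum_ka_k^2\le(1+\kappa)D_0$, which is (22).

In particular, $\tilde x^k\to x^*$. Because $\mathcal X$ is a polyhedron, there is $k_0$ with $\mathcal N_{\mathcal X}(\tilde x^k)\subseteq\mathcal N_{\mathcal X}(x^*)$ for all $k\ge k_0$. For $\mathcal X=R^n$ this holds with $k_0=0$. A tail of the run is again a run, so we may renumber it to start at $k_0$.

Apply Lemma 2.1(c) to $y^{k+1}$ with $q=f(\tilde x^k)-p^k+\xi^k$. This gives
$$D_{k+1}\le(a_k+\|p^k\|)^2+\frac{(La_k+2\|p^k\|)^2}{\sigma^2}\le4a_k^2+\frac{10}{\sigma^2}\|p^k\|^2.$$
Hence $\frac\mu4D_{k+1}\le\mu a_k^2+3\lambda\|p^k\|^2$. With $\rho=1+\mu/4$, inequality (13) now implies
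$$\rho D_{k+1}+\tfrac{1-v^2}2\|p^k\|^2+2\Phi_k\le D_k+16\kappa\lambda\|c^k\|^2.$$
Multiply by $\rho^k$, sum, and use (24). We get $\rho^{N+1}D_{N+1}\le(1+\kappa)D_0$, which is (23).

Finally, (14) gives $\|u^{k+1}-u^k\|^2\le4\|p^k\|^2+\|c^k\|^2\lesssim D_k$. So $u^k$ converges at the stated rate, and its limit lies in the closed set $\mathcal U^*$. $\blacksquare$

A constant that works for $v$ also works for every smaller tolerance.

**Corollary 3.1.** Assume (A1)–(A3) and $r\ge\beta\sigma^2$. The conclusions of Theorem 3.1 hold

(a) for the exact and closed-form versions, if $\beta\sigma^2\ge2CL\kappa^{1/3}$;

(b) for all errors satisfying (5), if $\beta\sigma^2\ge CL(\kappa^{1/3}+v^2\kappa)$.

**Proof.** Use Remark 3.1. In the closed-form case, $\varepsilon=L/r\le\kappa^{-1/3}$, so $\varepsilon^2\kappa\le\kappa^{1/3}$. $\blacksquare$

With equality in (a) and in (9), and with $v$ fixed, $r/\mu=O(\kappa^{4/3}\|A\|^2/\sigma^2)$. By (23), this bounds the asymptotic number of iterations per digit.

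## IV. SHARPNESS EXAMPLES

The test problems in this section are solved exactly, so no numerical computation is involved. We say that a run *fails* if it is bounded and $x^k$ does not converge.

In the first problem, the feasible component rotates slowly and drives the constraint residual at its resonant frequency. The residual in turn cancels the strong monotonicity.

**Theorem 4.1.** Let $\mathcal X=R^4$, $A=\sigma(0\;\;I_2)$ and $b=0$. Suppose that $\kappa\ge8$ and
$$\max\{L,\beta\sigma^2\}\le r\le\kappa L.$$
In each of the following cases there are a mapping $f$ satisfying (A2), (A3) and a run that fails.

(a) $\beta\sigma^2\le10^{-4}L\kappa^{1/3}$, for the exact version.

(b) $\beta\sigma^2\le10^{-4}(1-v)L\kappa^{1/3}$, for the closed-form version under (9).

(c) $\beta\sigma^2\le10^{-6}v^2L\kappa$, for suitable errors satisfying (5).

**Proof.** Normalize to $r=\beta=1$. Then $\sigma\le1$, $L\le1$ and $\mu\le\min\{L^2,L/8\}$. Write $x=(w,s)\in\mathbb C^2$, so that $Ax=\sigma s$. Put $K=\sigma^2$ and $\theta_0=\sqrt\mu/16\le L/16$.

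*The mapping.* We will choose $a>0$, an integer $M\ge1$, a number $g\in[0,L/(4M)]$ and $\zeta\in\mathbb C$ such that
$$|\zeta|\le L/8,\qquad|\operatorname{Re}\zeta|\le\mu,\qquad\kappa a\ge16.\tag{25}$$
Let $\gamma=\mu-\operatorname{Re}\zeta\in[0,2\mu]$, and let $\Pi$ be the projection onto the disc of radius $2$. Put $\psi(w)=|w|(w/|w|)^M$ and $\psi(0)=0$. Away from $0$, the differential of $\psi$ has singular values $1$ and $M$, so $\psi$ is $M$-Lipschitz. Define
$$f(w,s)=\Big((\zeta+\gamma)w-\gamma\min\{1,|s|/a\}\,\Pi(w),\;\;g\psi(w)\Big).$$
Its Lipschitz constant is at most
$$(\mu+|\zeta|)+\gamma+2\gamma/a+gM\le L,$$
since each of the four terms is at most $L/4$. On $S=\{s=0\}$, assumption (A3) holds because $\operatorname{Re}(\zeta+\gamma)=\mu$. On the other hand,
$$f(w,s)=(\zeta w,\,g\psi(w))\quad\text{whenever }|w|\le2,\ |s|\ge a.\tag{26}$$
We construct runs with $w^k=e^{\mathrm ik\theta}$, where $0<\theta\le\theta_0$, that evaluate $f$ only in this region.

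*The frequencies.* Choose $\omega\in(0,\pi/3]$ and $\alpha=e^{\mathrm i\omega}$ with $|\alpha-1|^2=K$ in cases (a) and (c), and $|\alpha-1|^2=K(1-K)$ in case (b). In case (b), (9) gives $K\le v<1$. We will use
$$(\alpha-1)^2=-|\alpha-1|^2\alpha,\qquad\omega\le2|\alpha-1|\le2\sigma.\tag{27}$$

In cases (a) and (b), take $M=\lceil\omega/\theta_0\rceil$, $\theta=\omega/M$ and $g=L/(4M)$. Then $\psi(w^k)=\alpha^k$. Write the hypothesis as $\lambda\kappa^{1/3}\ge1/c_0$, with $c_0=10^{-4}$ in (a) and $c_0=10^{-4}(1-v)$ in (b). Since $M\le1+32\sigma/\sqrt\mu$ and $\sigma^2/\mu=\kappa/\lambda$,
$$\frac M{\kappa\lambda}\le\frac1{\kappa\lambda}+\frac{32}{\sqrt{\kappa\lambda^3}}\le33c_0.\tag{28}$$

*Case (a).* Take $\zeta=e^{-\mathrm i\theta}-1$ and $a=g/K=\lambda/(4M)$. We have $|\zeta|\le\theta$ and $|\operatorname{Re}\zeta|\le\theta^2/2$, so (25) follows from (28). In the region (26), the exact iteration is
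$$(1+\zeta)w^{k+1}=w^k,\qquad s^{k+1}=s^k-g\psi(w^{k+1})+\sigma y^{k+1},\qquad y^{k+1}=y^k-\sigma s^{k+1}.$$
By (27), it is solved by
$$w^k=e^{\mathrm ik\theta},\qquad s^k=-a\alpha^k,\qquad\sigma y^k=\frac{g\alpha^{k+1}}{\alpha-1}.$$
This run stays in the region and fails.

*Case (b).* The map $\zeta\mapsto1-e^{\mathrm i\theta}+\zeta^2$ is a contraction of the disc $|\zeta|\le2\theta$ into itself. Let $\zeta$ be its fixed point. Then $1-\zeta+\zeta^2=e^{\mathrm i\theta}$ and $|\operatorname{Re}\zeta|\le5\theta^2$. Take
$$a=\frac{(1-v)g}{4K}=\frac{(1-v)\lambda}{16M}.$$
By (28), $\kappa a\ge10^4/528>16$, so (25) holds.

In the region (26), the first component obeys $\tilde w^k=(1-\zeta)w^k$ and $w^{k+1}=e^{\mathrm i\theta}w^k$. Thus $|\tilde w^k|\le2$ and $\psi(\tilde w^k)=\alpha'\alpha^k$, where $\alpha'=\psi(e^{\mathrm i\theta}-\zeta^2)$. We have
$$|\alpha'-\alpha|\le M|\zeta|^2\le4\omega\theta\le|\alpha-1|/2\le1/4.\tag{29}$$

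Put $(s^k,\tilde s^k,\sigma y^k)=(s,\tilde s,\eta)\alpha^k$. The remaining equations of the method become
$$\tilde s=(1-K)s-g+\eta,\qquad(\alpha-1)\eta=-K\tilde s,\qquad(\alpha-1)s=-g\alpha'+\alpha\eta.$$
By (27), they are solved by
$$\tilde s=-\frac gK\big[(1-K)\alpha'+\alpha-1\big],\qquad s=-\frac{g\alpha'}K+g\,\frac{\alpha-\alpha'}{\alpha-1},\qquad\eta=-\frac{K\tilde s}{\alpha-1}.$$
From (29) and $|(2-K)\alpha-1|\ge1-K$ we obtain
$$|\tilde s|\ge\frac{3(1-K)g}{4K}\ge a,\qquad|s|\ge\frac{3g}{4K}-\frac g2\ge\frac g{4K}\ge a.$$
So both $x^k$ and $\tilde x^k$ stay in the region, and the run fails.

*Case (c).* Take $g=0$, $M=1$, $\theta=\theta_0$, $\zeta=e^{-\mathrm i\theta}-1$ and $a=v\theta/(2\sigma)$. Then $\kappa a=v\sqrt{\kappa\lambda}/32\ge1000/32$, so (25) holds. Put
$$x^k=(e^{\mathrm ik\theta},a\alpha^k),\qquad\tilde x^k=(e^{\mathrm i(k+1)\theta},a\alpha^k),$$
$$\xi^k=\big(0,(\alpha-1)a\alpha^k\big),\qquad\sigma y^k=(\alpha-1)a\alpha^{k-1}.$$
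By (26) and (27), these satisfy (11) with $\nu^k=0$. Criterion (5) holds because
$$\|\xi^k\|=\sigma a=v\theta/2\le v|1-e^{\mathrm i\theta}|=v\|x^k-\tilde x^k\|.$$
This run also fails. $\blacksquare$

**Remark 4.1.** For these constraints and $\kappa\ge8$, the exponent $4/3$ is optimal for the closed-form version. Suppose that $(\beta,r)$ satisfies (9) and gives convergence for all $f$ with (A2), (A3). By Theorem 4.1(b), either $r>\kappa L$ or $r\ge\beta\sigma^2>c_0L\kappa^{1/3}$. For $f(x)=\mu x$, each step multiplies $w^k$ by
$$1-\mu/r+(\mu/r)^2\ge1-\kappa^{-4/3}/c_0.$$
Letting $\mu\to0$ in Theorem 4.1(b) also shows that no fixed pair $(\beta,r)$ satisfying (9) works for all $L$-Lipschitz mappings that are monotone on $S$.

The second problem shows that polyhedrality cannot be replaced by Slater's condition and a global error bound.

**Theorem 4.2.** Let $\mathcal X\subset R^3$ be the closed convex cone generated by $(\pm2^{-j},4^{-j},1)$, $j\ge0$. Let $A=(1,0,0)$ and $b=1$. Then $S$ meets the interior of $\mathcal X$, and $\operatorname{dist}(x,S)\le\sqrt3\,|Ax-b|$ on $\mathcal X$. If
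$$\mu\le\beta\le L\kappa/36\qquad\text{and}\qquad r\ge\beta,$$
there is an affine $f$ satisfying (A2), (A3) for which a run of the exact version fails.

**Proof.** The cone has interior points with $x_1>0$, and these can be scaled into $S$. Adding $|x_1-1|(\pm1,1,1)$, with the appropriate sign, moves any $x\in\mathcal X$ into $S$. This proves the first two claims.

Choose $j\ge0$ with $2^{-j}\le\sqrt{\mu/\beta}<2^{1-j}$. Let $t$ be the unit vector along $(2^{-j},4^{-j},1)$, and put $\omega=t_1$ and $x^*=t/\omega$. Since $2^{-j}/\sqrt3\le\omega\le2^{-j}$,
$$L':=\mu/\omega+\beta\omega\le5\sqrt{\mu\beta}.$$

The point $(2^{-j},4^{-j})$ is a corner of the section $x_3=1$. Hence the normal cone of $\mathcal X$, which is constant along the open ray through $t$, has an interior point $\nu_0$ relative to $t^\perp$. Define
$$f(x)=\mu(x-x^*)-L'(x_1-1)t-\nu_0.$$
This mapping satisfies (A3), and its Lipschitz constant is at most $\mu+L'\le6\sqrt{\mu\beta}\le L$.

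Consider $x^k=x^*+\tau_kt$, where
$$\tau_{k+1}=\tau_k+\omega y^k/r,\qquad y^{k+1}=y^k-\beta\omega\tau_{k+1}.$$
This linear recursion has determinant $1$ and trace $2-\beta\omega^2/r\in[1,2)$, so it is conjugate to a nontrivial rotation. It therefore has arbitrarily small orbits on which $\tau_k$ does not converge.

The second equation is the multiplier update in (6). Since $L'\omega-\mu=\beta\omega^2$, the first equation says that
$$A^\top y^{k+1}-f(x^{k+1})-r(x^{k+1}-x^k)$$
is orthogonal to $t$. On a sufficiently small orbit, $x^{k+1}$ stays on the open ray and this vector stays close to $\nu_0$, so it lies in $\mathcal N_{\mathcal X}(x^{k+1})$. Thus (4) holds with $\xi^k=0$, and the run fails. $\blacksquare$

Conversely, multipliers exist for this cone by Slater's condition, and Remark 3.3 with $\sigma=1/\sqrt3$ gives convergence for $\beta>48L\kappa$. Its threshold therefore has order exactly $L\kappa$.

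## V. CONCLUSION

For a Lipschitz mapping that is strongly monotone only on the feasible set, the inexact ADM over a polyhedron converges with a penalty far below the one that restores monotonicity. When $r\ge\beta\sigma^2$, the sufficient order of $\beta\sigma^2$ is $L\kappa^{1/3}$ for the exact and closed-form versions, and $L(\kappa^{1/3}+v^2\kappa)$ for arbitrary admissible errors. These orders are sharp in the worst case for $\kappa\ge8$ and $L\le r\le\kappa L$. We have not determined the threshold for $r<\beta\sigma^2$ or $r>\kappa L$, nor which non-polyhedral sets obey the cube-root law.
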